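# On Trading Time for Positive Examples in Learning Monotone DNF Formulae

Claude

*Autonomous unpublished manuscript*

We show that monotone $d$-term DNF formulae can be learned without false positives from about $2^{2d-t}\log n$ uniform positive examples, in time that grows with $n$ essentially as $n^{t+1}$, for every $0\le t<d$. This rate of exchange is optimal for statistical query algorithms. The result extends to product distributions and to formulae with negated variables.

## 1. INTRODUCTION

A learner in the model of Valiant (1984) spends two resources, examples and time. The least amount of each need not be attainable by one algorithm (Decatur *et al.*, 1999; Daniely *et al.*, 2013). We study how the two can be exchanged for a classical family of formulae.

Kucera, Marchetti-Spaccamela, and Protasi (1994) considered monotone DNF formulae with $d$ terms under an unknown product distribution whose probabilities lie in $[c,1-c]$. Their algorithm sees only positive examples and returns a subformula of the target, so it never accepts a negative example. It takes time $O(n^{d+1}/\varepsilon)$ and uses $O(nd^2c^{-2(d-1)}/\varepsilon)$ examples.

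The factor $c^{-2(d-1)}$ is the *square* of the waiting time for an example that isolates a term. It arises because one procedure is called twice, and it looks like an artifact. We ask whether the square is necessary, and what the search through $n^{d-1}$ sets of variables really buys.

For the uniform distribution, Ohguro and Maruoka (1990) also obtained one-sided error from positive examples. Sakai and Maruoka (2000) reached polynomial time for $d=O(\log n)$ by restricting variables, a technique we use as well. Servedio (2004) and Feldman (2012) handle many more terms, but they use both kinds of examples and err on both sides. De *et al.* (2015) learn arbitrary DNF formulae from uniform positive examples in quasi-polynomial time, again with false positives. He and Nadimpalli (2023) study the number of examples needed for a related detection problem. To our knowledge, no trade-off between time and examples was known for the present problem.

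We prove that each factor $n$ in time buys a factor $c$ in the number of examples. For $0\le t<d$, our algorithm returns a subformula of the target from $c^{-(2d-t)}/\varepsilon$ examples, up to logarithms and a polynomial in $d$. The exponent of $n$ in its running time is $t+1$ when the distribution is known, and $\max\{t,O(\log d)\}+1$ when it is not. Thus the square disappears at $t=d-1$, while for small $t$ the exhaustive search disappears.

We then prove a matching lower bound for statistical query algorithms, a class that includes ours. For fixed $0<\theta<1$ and growing $d=n^{o(1)}$, the number of queries needed at the accuracy of $c^{-(2-\theta)d}$ examples is exactly $n^{(\theta+o(1))d}$. A similar bound holds for low-degree tests on the whole sample. We claim no lower bound on the time of unrestricted algorithms. Finally, we show that the same rate of exchange is attainable without monotonicity.

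## 2. DEFINITIONS

Throughout, $c\in(0,1/2]$ is a constant on which the $O$-notation may depend, $n\ge2$, and $0<\varepsilon\le1/2$. Under the distribution $D$ on $\{0,1\}^n$ the variables are independent, and $v=0$ with probability $q_v\in[c,1-c]$. We put $q(C)=\prod_{v\in C}q_v$. For a set $C$ of variables, $C=0$ means that all of them are zero, and similarly for $C=1$.

Given a target $f$, we write $P$ and $P^-$ for $D$ conditioned on $f=1$ and on $f=0$. The learner knows $n,d,c,\varepsilon$ and has access only to $P$.

**DEFINITION 2.1.** A function $g$ is an *$\varepsilon$-approximation* of $f$ if $P(g=0)<\varepsilon$ and $P^-(g=1)<\varepsilon$. It is *one-sided* if moreover $P^-(g=1)=0$.

A monotone term is a set of variables. Monotone formulae are always reduced, so that no term contains another. Following Kucera *et al.*, we call a term $U$ *$\delta$-strong* if $P(U=1)\ge\delta$.

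For disjoint sets $S,A$, the *cube* $Q=(S,A)$ is the event that $S=1$ and $A=0$. The other variables are *free* in $Q$, and $f_Q$ denotes the restriction of $f$ to $Q$.

The next definition is the version of the statistical queries of Kearns (1998) introduced by Feldman *et al.* (2017). It models the accuracy with which $m$ examples determine an average.

**DEFINITION 2.2.** The oracle $\mathrm{VSTAT}(m)$ receives a function $\varphi:\{0,1\}^n\to[0,1]$. If $p$ is the mean of $\varphi$ under $P$, the oracle returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**DEFINITION 2.3.** An *$\eta$-estimate* for a cube $Q$ is a number $\mathrm{est}(Q)$ within $\eta$ of $\sqrt{P(Q)}$.

**LEMMA 2.4.** *One query to $\mathrm{VSTAT}(m)$ gives an $m^{-1/2}$-estimate for $Q$. So does the frequency of $Q$ among $r$ positive examples, except with probability $2e^{-3r/(8m)}$.*

*Proof.* If $\hat p\ge0$ and $|\hat p-p|\le\max\{1/m,\sqrt{p/m}\}$, then $|\sqrt{\hat p}-\sqrt p|\le m^{-1/2}$. The answer of the oracle, replaced by $0$ if negative, satisfies this hypothesis. By Bernstein's inequality, the frequency satisfies it with the stated probability. ∎

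## 3. LEARNING $d$-TERM MONOTONE DNF FORMULAE WITH A GIVEN AMOUNT OF TIME

In this section $f$ is monotone with at most $d$ terms, and $0\le t\le d-1$ is an integer. We start from an observation of Kucera *et al.* (1994, Fact 3.5).

**FACT 3.1.** *If $U$ is a term of a monotone formula with $s$ terms, then some set of at most $s-1$ variables is disjoint from $U$ and meets every other term.*

*Proof.* Take one variable outside $U$ from each other term. ∎

We first describe the algorithm informally. It splits $\{0,1\}^n$ into cubes, branching only on variables that provably occur in the restricted formula. A variable that does not occur has the same frequency of zeros in every subcube, so a change of frequency proves that it occurs.

The change may be as small as $c^d$, and then about $c^{-2d}$ examples are needed to see it. If we guess $t$ variables of the set in Fact 3.1 and require them to be zero, we keep a fraction $c^t$ of the examples but raise the change to $c^{d-t}$. Now $c^{-t}c^{-2(d-t)}$ examples suffice. Guessing part of a hidden set to amplify a signal is familiar from the planted clique problem (Alon *et al.*, 1998). The main point is Lemma 3.4: if no guess reveals a change, then $f$ is identically true on the cube.

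If $D$ is known, put $I_v=\{q_v\}$ and $k=0$. Otherwise put $I_v=[c,1-c]$ and $k=\lfloor(2/c)\ln d\rfloor$. Let $\mathcal F(Q)$ consist of $Q$ and the cubes obtained from it either by setting at most $t$ free variables to $0$ or by setting at most $k$ free variables to $1$. Define

$$\delta=\frac{\varepsilon}{9d},\qquad \eta=\frac{c^2\sqrt{\delta c^{2(d-1)-t}}}{100\,d^{3/2}},\qquad R=2d+2\left\lceil\frac2c\ln\frac1{\delta c^{d-1}}\right\rceil.$$

**ALGORITHM 3.2.**

```
procedure Relevant(input Q: cube; output B: set of variables);
begin
  B := ∅;
  for each variable v free in Q do
    if there is no q in I_v such that
         |est(Q' ∩ {v = 0}) − √q · est(Q')| ≤ 2η
         for all Q' in F(Q) in which v is free
    then add v to B;
end;

begin
  Cubes := {(∅, ∅)};  L := ∅;
  repeat R times
    begin
    Next := ∅;
    for each Q = (S, A) in Cubes
        with |A| < d and est(Q) ≥ (2/3)·√(δ c^|A|) do
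      begin
      Relevant(Q, B);  write B = {v_1, ..., v_b};
      if B = ∅ then add S to L
      else add to Next the cube (S ∪ B, A) and the cubes
           (S ∪ {v_1, ..., v_(i−1)}, A ∪ {v_i}), i = 1, ..., b;
      end;
    Cubes := Next;
    end;
  remove from L every set that properly contains another member of L;
  return the terms W in L with est((W, ∅)) ≥ 2√δ;
end.
```

Until Theorem 3.7 we assume that all estimates are $\eta$-estimates. Call a cube *examined* if *Relevant* is called on it. Since $\eta\le\frac13\sqrt{\delta c^{d-1}}$, a current cube with $|A|<d$ is examined whenever $P(Q)\ge\delta c^{|A|}$. Conversely, every examined cube has $P(Q)\ge\delta c^{|A|}/9$, and hence

$$\lambda:=\frac{8\eta}{\sqrt{P(Q)}}\le\frac{0.24\,c^2\gamma}{d^{3/2}},\qquad\text{where }\ \gamma:=c^{(2(d-1)-t-|A|)/2}\le1.\tag{1}$$

In particular, $\lambda\sqrt d\le c/2$.

**LEMMA 3.3.** *Let $Q$ be examined. Every variable of $B$ occurs in $f_Q$. For every free $v\notin B$ there is $q'_v\in I_v$ such that*

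$$|P(v=0\mid Q')-q'_v|\le\frac{\lambda}{\sqrt{P(Q'\mid Q)}}\tag{2}$$

*for all $Q'\in\mathcal F(Q)$ of positive probability in which $v$ is free. In particular, $P(v=0\mid Q)\ge c/2$ for such $v$.*

*Proof.* If $v$ does not occur in $f_Q$, then $P(Q'\cap\{v=0\})=q_vP(Q')$. So $q=q_v$ passes the test, and $v\notin B$.

If some $q'_v$ passes the test, then

$$\left|\sqrt{P(Q'\cap\{v=0\})}-\sqrt{q'_vP(Q')}\right|\le4\eta .$$

Divide by $\sqrt{P(Q')}$ and use $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$ to obtain (2). The last assertion is the case $Q'=Q$. ∎

The children of a cube partition it. A child has at most one new zero, and that zero destroys a term of the parent's formula. Hence $f_Q$ has at most $d-|A|$ terms for every cube $Q=(S,A)$ that is created.

**LEMMA 3.4.** *If $Q=(S,A)$ is examined and $B=\varnothing$, then $f=1$ on $Q$. Consequently every member of $L$ contains a term of $f$.*

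*Proof.* Write $P_Q=P(\cdot\mid Q)$ and suppose that $f_Q$ is not identically true. Choose a term $T$ of $f_Q$ with $P_Q(T=1)\ge1/d$. It is nonempty. We first show that

$$|q'_v-q_v|\le\lambda\sqrt d\qquad\text{for all free }v\notin T.\tag{3}$$

This is trivial if $D$ is known. Otherwise, suppose that $T$ contains distinct variables $v_1,\dots,v_{k+1}$. For $i\le k$, the subcube of $Q$ on which $v_1=\dots=v_i=1$ lies in $\mathcal F(Q)$ and has $P_Q$-probability at least $1/d$. By (2), $v_{i+1}=0$ on this subcube with conditional probability at least $c/2$. Thus

$$P_Q(T=1)\le(1-c/2)^{k+1}<1/d,$$

a contradiction. So $|T|\le k$, and $Q\cap\{T=1\}\in\mathcal F(Q)$. On this cube $f=1$, so each free $v\notin T$ is zero with probability exactly $q_v$. Now (2) gives (3).

Pick $u\in T$. Since $P_Q(u=0)\ge c/2$, some term $T'$ of $f_Q$ omits $u$ and has $P_Q(T'=1)\ge c/(2d)$. As $f_Q$ is reduced, we can pick $v\in T'\setminus T$. Let $C$ be the set given by Fact 3.1 for $T'$ in $f_Q$, and let $C'\subseteq C$ have size $\min\{t,|C|\}$. Since $|C|\le d-1-|A|$ and $t\le d-1$,

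$$2|C|-|C'|=\max\{|C|,\,2|C|-t\}\le2(d-1)-t-|A|.$$

It follows that $q(C)/\sqrt{q(C')}\ge\gamma$.

Put $Q'=Q\cap\{C'=0\}\in\mathcal F(Q)$. By monotonicity, $P_Q(Q')\le q(C')$. Let $Z$ be the set of positive points of $Q'$ that become negative when $v$ is set to $0$. The remaining positive points of $Q'$ form pairs differing only in $v$. Therefore

$$P_Q(Q'\cap\{v=0\})=q_v\bigl(P_Q(Q')-P_Q(Z)\bigr).$$

Every point of $Q$ with $T'=1$ and $C=0$ lies in $Z$, so $P_Q(Z)\ge c\,q(C)/(2d)$. We obtain

$$\sqrt{P_Q(Q')}\,\bigl(q_v-P(v=0\mid Q')\bigr)=\frac{q_vP_Q(Z)}{\sqrt{P_Q(Q')}}\ge\frac{c^2\gamma}{2d}.$$

By (1), (2), and (3), the left side is at most $\lambda+\lambda\sqrt d\le0.48\,c^2\gamma/d$. This contradiction shows that $f=1$ on $Q$. Finally, the point whose ones are exactly $S$ lies in $Q$, so $S$ contains a term. ∎

**LEMMA 3.5.** *Every $\delta$-strong term $U$ of $f$ is added to $L$.*

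*Proof.* Follow the cubes that contain the point whose ones are exactly $U$. Each such cube $Q=(S,A)$ has $S\subseteq U$ and $A\cap U=\varnothing$. Since $f_Q$ has a term, $|A|<d$. Moreover,

$$P(Q)\ge P(U=1)\,q(A)\ge\delta c^{|A|}\ge\delta c^{d-1}.$$

So the cube is examined when its round comes. If $B=\varnothing$, then $S$ contains a term by Lemma 3.4, and $S=U$.

Suppose this never happens, and group the $R$ steps into consecutive pairs. At most $d-1$ pairs introduce a zero. In any other pair, starting from a cube $Q$, the first step sets all of $B$ to $1$. The second step then sets some $v\notin B$ to $1$. By Lemma 3.3, the pair multiplies the probability of the cube by at most $1-c/2$. The last cube therefore has probability at most $(1-c/2)^{R/2-d+1}<\delta c^{d-1}$, a contradiction. ∎

We can now prove that the algorithm is correct.

**THEOREM 3.6.** *Algorithm 3.2 returns a subformula of $f$ that contains all $(\varepsilon/d)$-strong terms. In particular, it returns a one-sided $\varepsilon$-approximation.*

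*Proof.* A returned set $W$ has $P(W=1)\ge\delta$ and contains a term $U$, by Lemma 3.4. Then $U$ is $\delta$-strong and was added to $L$, so $W=U$ by minimality.

Conversely, a $9\delta$-strong term is added to $L$, is minimal there by Lemma 3.4, and passes the last test. The omitted terms have total probability less than $9d\delta=\varepsilon$. ∎

**THEOREM 3.7.** *Let $\ell=\max\{t,k\}$, so that $\ell=t$ when $D$ is known.*

(i) *Algorithm 3.2 can be run with $O(Rd\,c^{-d}\,n^{\ell+1}/\varepsilon)$ queries to $\mathrm{VSTAT}(m)$, where $m=O(d^4c^{-(2d-t)}/\varepsilon)$.*

(ii) *It can be run, with failure probability at most $\varepsilon$, on*

$$N=O\!\left(\frac{d^6c^{-(2d-t)}}{\varepsilon}\,\log n\,\log^2\frac1\varepsilon\right)$$

*positive examples in time $O(d\,n^{\ell+1}N+nN^2)$.*

*Proof.* Take $m=\lceil\eta^{-2}\rceil$. The cubes examined in one round are disjoint, so there are at most $9/(\delta c^{d-1})$ of them. Each needs $O(n^{\ell+1})$ estimates and has at most $n+1$ children. This proves (i).

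For (ii), draw $r$ fresh examples for each round and for the last test. The cubes whose estimates might be needed at a stage are determined before its examples are drawn. If the earlier estimates were correct, there are $O(Rd\,c^{-d}n^{\ell+2}/\varepsilon)$ such cubes. By Lemma 2.4 and a union bound, $r=O(m(d\log n+\log(1/\varepsilon)))$ suffices. Since $R=O(d+\log(1/\varepsilon))$, the bound on $N=(R+1)r$ follows.

In a round, each example lies in at most one examined cube. That cube is found in time $O(n)$ by descending the tree, and the example contributes to $O(n^{\ell+1})$ of its counters. At most $N$ cubes are examined in all, so the last two instructions take time $O(nN^2)$. ∎

## 4. LOWER BOUNDS ON THE RATE OF EXCHANGE

The lower bounds hold even when $D$ is known. Let $d\ge3$ and $n\ge256d^2/c$. We use two families of targets $f_H$ with $d$ terms. In both, $H$ ranges over the $s$-subsets of a set $Y$ of $M\ge n/2$ variables, each with $q_v=c$.

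*Family I.* Here $\varepsilon\le1/4$, the set $Y$ contains all variables, and $s=d$. Put $f_0=1$ and $f_H=\bigvee_{v\in H}v$. Let $E$ be the whole space. An output is *correct* if it is an $\varepsilon$-approximation.

*Family II.* Here $2^{-n/2}\le\varepsilon\le1/12$ and $s=d-1$. Let $a\ge1$ be the largest integer with $1/(2^a+1)\ge4\varepsilon$. Take unbiased variables $y,z_1,\dots,z_a$, and let $Y$ contain the others. Put

$$f_0=y\vee z_1\cdots z_a,\qquad f_H=y\vee\bigvee_{v\in H}z_1\cdots z_av .$$

Let $E$ be the event that $y=0$ and $z_1=\dots=z_a=1$. An output is *correct* if it is a one-sided $\varepsilon$-approximation.

Family I can be viewed as a planted orthogonal vectors problem. Kühnemann *et al.* (2025) study a different planting, designed so that proper subsets of $H$ carry no signal.

Let $P_0$ and $P_H$ be the distributions of the positive examples of $f_0$ and $f_H$, and let $w=P_0(E)$. Then $w=1$ in Family I, and $w=1/(2^a+1)\in[4\varepsilon,8\varepsilon)$ in Family II. In both families, $P_H$ is $P_0$ conditioned on avoiding the event $E\cap\{H=0\}$, which has probability $wc^s$.

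Put $x=s^2/(cM)$, so that $x\le2d^2/(cn)\le1/128$. For fixed $H$ and uniformly random $H'$ we have

$$\Pr(|H\cap H'|\ge j)\le\binom sj\left(\frac sM\right)^j\le\frac{(s^2/M)^j}{j!}.\tag{4}$$

We also use the orthonormal functions $\chi_v=(\mathbf 1_{v=0}-c)/\sqrt{c(1-c)}$ for $v\in Y$. They satisfy $\mathbf 1_{v=0}=c(1+\rho\chi_v)$, where $\rho=\sqrt{(1-c)/c}$.

**DEFINITION 4.1.** A query *exposes* $H$ if its mean under $P_0$ is not a permitted answer of $\mathrm{VSTAT}(m)$ for the target $f_H$.

The next lemma follows the average correlation method of Feldman *et al.* (2017).

**LEMMA 4.2.** *Let $t\ge0$ be an integer with $16mwc^{2s-t}\le1$. Then a query exposes at most a fraction $2x^{t+1}$ of the sets $H$.*

*Proof.* Let $\psi_H=P_H/P_0-1$ on the support of $P_0$. If $|H\cap H'|=j$, then

$$0\le\mathbf E_0[\psi_H\psi_{H'}]=\frac{wc^{2s-j}-w^2c^{2s}}{(1-wc^s)^2}\le4wc^{2s-j}\le\frac{c^{t-j}}{4m}.$$

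Suppose that $\varphi$ exposes a fraction $\alpha>0$ of the sets. Let $p$ and $p_H$ be its means under $P_0$ and $P_H$. We have $0<p<1$, since otherwise $p_H=p$ for all $H$.

For exposed $H$, the difference $\Delta_H=|p_H-p|$ exceeds both $1/m$ and $\sqrt{p_H(1-p_H)/m}$. Hence

$$p(1-p)\le p_H(1-p_H)+\Delta_H\le2m\Delta_H^2.$$

Also $\Delta_H=\pm\mathbf E_0[(\varphi-p)\psi_H]$ and $\mathrm{Var}_0\,\varphi\le p(1-p)$. Average over the exposed $H$ and apply the Cauchy–Schwarz inequality. It follows that the average of $\mathbf E_0[\psi_H\psi_{H'}]$ over pairs of exposed sets is at least $1/(2m)$.

Separating the pairs with $j\le t$ from the others and using (4), we get

$$\frac1{2m}\le\frac1{4m}\Bigl(1+\frac1\alpha\sum_{j>t}\frac{x^j}{j!}\Bigr)\le\frac1{4m}\Bigl(1+\frac{2x^{t+1}}\alpha\Bigr).$$

Thus $\alpha\le2x^{t+1}$. ∎

**LEMMA 4.3.** *A fixed function $g$ is correct for at most a quarter of the sets $H$.*

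*Proof.* Let $G$ be the probability under $P_0$ that $g=1$, given $E$ and the values of the variables in $Y$. Suppose $g$ is correct for $H$. Then $1-\mathbf EG<\varepsilon/w+c^s\le1/2$. Moreover, $\mathbf E[G\mid H=0]$ is less than $1/4$ in Family I and is zero in Family II. So conditioning on $H=0$ changes the mean of $G$ by more than $1/4$.

Now let $G'$ be any $[0,1]$-valued function of $M'\ge M/2$ variables of $Y$. Conditioning on $v=0$ changes its mean by $\rho\,\mathbf E[G'\chi_v]$. By Bessel's inequality, the squares of these changes sum to at most $\rho^2/4$. Their average absolute value is therefore at most $1/\sqrt{2cM}$.

Choose the elements of a random $H$ one at a time, and apply this bound at each step. We obtain

$$\mathbf E_H\bigl|\mathbf E[G\mid H=0]-\mathbf EG\bigr|\le\frac{s}{\sqrt{2cM}}=\sqrt{x/2}\le\frac1{16}.$$

Markov's inequality completes the proof. ∎

**THEOREM 4.4.** *Let $d\ge3$, $n\ge256d^2/c$, and let $t\ge0$ be an integer. Consider a randomized algorithm with access to $\mathrm{VSTAT}(m)$ and with arbitrary hypotheses. Suppose that it succeeds with probability greater than $1/2$ for every monotone $d$-term formula, every $D$ as in Section 2, and all permitted answers, in one of the following settings:*

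(i) *it outputs an $\varepsilon$-approximation, where $\varepsilon\le1/4$ and $m\le c^{-(2d-t)}/16$;*

(ii) *it outputs a one-sided $\varepsilon$-approximation, where $2^{-n/2}\le\varepsilon\le1/12$ and $m\le c^{-(2d-t-2)}/(128\varepsilon)$.*

*Then in the worst case it makes more than $\frac18\bigl(cn/(2d^2)\bigr)^{t+1}$ queries.*

*Proof.* Use Family I for (i) and Family II for (ii). In both cases Lemma 4.2 applies. Let the oracle return the mean under $P_0$ whenever this is permitted, and suppose that the algorithm makes at most $x^{-(t+1)}/8$ queries.

Fix its random bits and consider the run in which every answer is the mean under $P_0$. The queries of this run expose at most a quarter of the sets $H$. For every other $H$, the run on $f_H$ is this same run. By Lemma 4.3, its output is correct for at most a quarter of all the sets. Averaging over the random bits, we find an $H$ with success probability at most $1/2$. ∎

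Theorems 3.7(i) and 4.4(ii) determine the trade-off. For known $D$, fixed $d$ and $\varepsilon\le1/12$, and large $n$, the least $m$ that permits one-sided learning with $O(n^{t+1})$ queries satisfies

$$\Omega\bigl(c^{-(2d-t)}/\varepsilon\bigr)\le m\le O\bigl(d^4c^{-(2d-t)}/\varepsilon\bigr)\qquad(0\le t<d).$$

The lower bound is Theorem 4.4 with $t+1$ in place of $t$. The same bounds hold for unknown $D$ when $t\ge(2/c)\ln d$. For growing $d$ we obtain the following statement.

**COROLLARY 4.5.** *Fix $0<\theta<1$ and $\varepsilon\le1/4$, and let $d\to\infty$ with $d=n^{o(1)}$. The number of queries to $\mathrm{VSTAT}(c^{-(2-\theta)d})$ needed to learn monotone $d$-term formulae is $n^{(\theta+o(1))d}$. This holds whether or not $D$ is known, and whether the output must be a subformula or may be any $\varepsilon$-approximation.*

*Proof.* Apply Theorem 3.7(i) with $t=\theta d+O(\log d)$ and Theorem 4.4(i) with $t=\theta d-O(1)$. ∎

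The exchange cannot continue much beyond $t=d$. The distributions $P_0$ and $P_H$ are at total variation distance $wc^s$. By Lemma 4.3, no algorithm succeeds on every $f_H$ with probability greater than $1/2$ from $1/(4wc^s)$ examples. One-sided learning thus needs $\Omega(c^{-d}/\varepsilon)$ examples regardless of time.

A statistical query looks at one example at a time. We therefore also consider polynomials in the whole sample, using the low-degree method (see Hopkins, 2018).

In Family I, let $\mathbf E_0$ refer to $r$ examples from $P_0$, and let $\mathbf E_1$ refer to $r$ examples from $P_H$ for a single random $H$. A learner that returns subformulae distinguishes the two cases. Indeed, append a variable $y=1$ to every example. The target becomes $y$ in the first case and $\bigvee_{v\in H}yv$ in the second, and only the first has $y$ as a term.

**THEOREM 4.6.** *Let $1\le t\le d$ and $r\le c^{-(2d-t)}/4$. Every real polynomial $F$ of degree $K\le(ct/2)\ln(n/d^2)$ in the $rn$ bits of the sample satisfies*

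$$(\mathbf E_1F-\mathbf E_0F)^2\le\frac{5d}{\sqrt n}\,\mathrm{Var}_0F.$$

*Proof.* Put $\omega=c^d/(1-c^d)$, so that $r\omega^2\le c^t$. We have

$$P_H/P_0=1-\omega\sum_{\varnothing\ne S\subseteq H}\rho^{|S|}\prod_{v\in S}\chi_v .$$

Expand $F$ in the orthonormal product basis of the sample. By the Cauchy–Schwarz inequality, it suffices to bound $\sum(\mathbf E_1\chi)^2$ over the basis functions $\chi$ of degrees $1$ to $K$. This sum is the expectation, over independent $H,H'$, of the sum of the coefficients of $z,\dots,z^K$ in

$$\Bigl(1+\omega^2\bigl((1+\rho^2z)^j-1\bigr)\Bigr)^r,\qquad j=|H\cap H'|.$$

For $j=0$ these coefficients vanish. In general they are nonnegative, so their sum is at most $z^{-K}\exp(c^t(1+\rho^2z)^j)$ for every $z\in(0,1]$.

For $j\le t$, take $z=1$, which gives the bound $e$. For $j>t$, take $z=ct/j$. Then $(1+\rho^2z)^j\le e^{(1-c)t}\le c^{-t}$ and $z^{-K}\le e^{K/z}\le(n/d^2)^{j/2}$. By (4), the expectation is at most

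$$e\sum_{j\ge1}\frac{(d^2/n)^{j/2}}{j!}\le\frac{5d}{\sqrt n}.\qquad∎$$

## 5. LEARNING $d$-TERM DNF FORMULAE WITH NEGATED VARIABLES

We finally let $f$ be an arbitrary $d$-term DNF formula, and regard its terms as cubes. The distribution is unknown, $0\le t\le d-1$, and $k=\lfloor(2/c)\ln d\rfloor$. We enlarge $\mathcal F(Q)$ to contain all cubes obtained from $Q$ by fixing at most $t+2k$ free variables to arbitrary values. The following lemma replaces Lemma 3.4.

**LEMMA 5.1.** *There is a constant $b=b(c)$ with the following property. Let $P(Q)>0$ and $\lambda\le c^{d-t/2}/(2d)^b$. Suppose that every variable $v$ free in $Q$ satisfies* (2) *on the enlarged family, for some $q'_v\in[c,1-c]$. Then $f=1$ on $Q$.*

*Proof.* Put $\kappa=(c/2)^k\ge d^{-O(1)}$. Call $Q'\in\mathcal F(Q)$ *large* if $P_Q(Q')\ge\kappa c^t/(2d)$. On large cubes the right side of (2) is at most $\xi=\lambda\sqrt{2d/(\kappa c^t)}$. We choose $b$ so that

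$$2(k+d)\xi/c<c^{d-t}\le1/2.\tag{5}$$

On a large cube, each value of each free variable then has conditional probability between $c/2$ and $1-c/2$.

Let $Q'$ fix at most $k$ variables beyond $Q$, with $P_Q(Q')\ge\kappa$. Some term $T$ has $P(T\mid Q')\ge1/d$. All cubes reached from $Q'$ by imposing at most $k$ literals of $T$ are large. Since $(1-c/2)^{k+1}<1/d$, the term $T$ fixes at most $k$ variables that are free in $Q'$.

Apply this observation to $Q'=Q$, and let $V$ be the set of free variables that $T$ fixes. The cube $Q\cap T$ is large and $f=1$ on it. Hence $|q'_v-q_v|\le\xi$ for every free $v\notin V$.

Suppose that $f(X)=0$ for some $X\in Q$. Let $Q_0$ be obtained from $Q$ by fixing $V$ as in $X$. Fixing one variable at a time shows that $P_Q(Q_0)\ge\kappa$.

Write $u(Q')=D(f=1\mid Q')$. If $Q'\subseteq Q_0$ is large and $Q''\subset Q'$ fixes one more variable, then

$$|u(Q'')-u(Q')|=u(Q')\left|\frac{P(Q''\mid Q')}{D(Q''\mid Q')}-1\right|\le\frac{2\xi}c.\tag{6}$$

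By the observation applied to $Q_0$, at most $k$ such steps lead from $Q_0$ to a cube with $u=1$. Thus $u(Q_0)\ge1-2k\xi/c$.

For each term choose a variable on which $X$ violates it. Let $C$ consist of the chosen variables that are free in $Q_0$. Fix $\min\{t,|C|\}$ of them successively as in $X$, obtaining $Q_1,Q_2,\dots$. By induction, using (5) and (6),

$$u(Q_i)\ge1-\frac{2(k+i)\xi}c>1-c^{d-t},\qquad P_Q(Q_i)\ge\kappa c^iu(Q_i)\ge\frac{\kappa c^t}2 .$$

The second inequality keeps each $Q_i$ large. In the last cube, at most $d-t$ variables of $C$ remain free, and fixing them as in $X$ falsifies every term. So $u\le1-c^{d-t}$ there, a contradiction. ∎

**THEOREM 5.2.** *For every $0\le t<d$, a one-sided $\varepsilon$-approximation of a $d$-term DNF formula can be found, with probability $1-\varepsilon$ and without knowledge of $D$, from*

$$c^{-(2d-t)}\,\varepsilon^{-1}\bigl(d\log(n/\varepsilon)\bigr)^{O(1)}$$

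*positive examples in time $c^{-2d}\,n^{t}\,(nd/\varepsilon)^{O(\log(d/\varepsilon))}$. The output is a DNF formula, possibly with more than $d$ terms.*

*Proof.* We generate candidate terms from small groups of examples, as De *et al.* (2015) do. Put $\delta=\varepsilon/(9d)$ and $a=\lceil c^{-1}\ln(8nd/\varepsilon)\rceil$. Draw $\lceil a/\delta\rceil$ examples, and for every $a$ of them list the smallest cube containing them. The list has at most $(2e/\delta)^a=(nd/\varepsilon)^{O(\log(d/\varepsilon))}$ members.

Let $U$ be a term with $P(U)\ge9\delta$. By Chernoff's bound, fewer than $a$ examples satisfy $U$ with probability at most $e^{-3a}\le\varepsilon/(4d)$. The first $a$ examples that satisfy $U$ agree on some variable free in $U$ with probability at most $2n(1-c)^a\le\varepsilon/(4d)$. So all such terms are listed, except with probability $\varepsilon/2$.

Now put $\eta=\sqrt\delta\,c^{d-t/2}/(8(2d)^b)$. Accept a listed cube $Q$ if $\mathrm{est}(Q)\ge2\sqrt\delta$ and *Relevant*, run with the enlarged family, returns $\varnothing$. By Lemma 2.4, one fresh sample of the stated size gives all the required $\eta$-estimates, except with probability $\varepsilon/2$.

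A listed term with $P(U)\ge9\delta$ is accepted, because $f$ is constant on it. An accepted cube has $P(Q)\ge\delta$. By the proof of Lemma 3.3, it satisfies the hypothesis of Lemma 5.1, so $f=1$ on it. The disjunction of the accepted cubes is therefore a one-sided $\varepsilon$-approximation. Each listed cube needs $n^{t+O(1+\log d)}$ estimates, which gives the time bound. ∎
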